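# Jensen–Shannon Graph Distance in Time Proportional to the Change: Theory, Algorithm, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jensen–Shannon (JS) distance between graphs is defined through their von Neumann entropies and depends on three full Laplacian spectra. Incremental methods estimate it from the changed edges and a few degrees. We ask how much of the distance such local data determine.

For unweighted graphs, we show that the JS divergence equals, up to universal constants, an explicit degree formula plus a term that detects nodes moving between communities. The degree formula alone is accurate to a factor $O(1+\ln\kappa)$, where $\kappa$ is the largest number of changes at one node. With $T$ probes into the graph, the best possible factor is $\Theta(1+\ln\kappa/\ln(T+2))$. In particular, a constant factor is attainable in time linear in the number of changed edges, whatever the size or spectrum of the graph.

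These guarantees hold whenever the update preserves the number of edges, or leaves a fixed share of the total degree on untouched nodes. For all other updates they hold after an explicit normalization term is added to the divergence. Any factor below $1+2\ln 2$ requires reading a constant fraction of the graph, as does any finite factor for weighted graphs.

## 1. Introduction

Many learning tasks on evolving networks rest on a measure of how far one snapshot is from the next. The von Neumann graph entropy (VNGE) of Braunstein et al. (2006) provides one that needs no generative model. The associated JS distance is a metric (Virosztek, 2021). It has been used to compress multilayer networks (De Domenico et al., 2015) and to detect anomalies in graph streams (Chen et al., 2019).

In a stream, the change is usually far smaller than the graph. The FINGER framework of Chen et al. (2019) therefore updates a surrogate of the JS distance in time proportional to the change. Its guarantee is an additive error $o(\sqrt{\ln n})$ for $n$-node graphs with balanced spectrum. The distance never exceeds $\sqrt{\ln2}$, so this leaves open whether anything computed so quickly can track the true value. It might be expected that nothing can. An inserted edge may join two components or lie inside a clique, and the degrees of its endpoints do not say which.

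**Contributions.** We answer this question with a framework called **LO**cal **D**ivergence of **G**raph **E**dits (LODGE).

- We determine the JS divergence of unweighted graphs up to universal constants and a normalization term, with no spectral assumption (Theorem 1). The normalization term can be dropped unless the update pushes nearly all of the graph in one direction (Corollary 1).
- We derive a deterministic degree formula with a logarithmic approximation factor, and a random-walk refinement with a constant factor. Both run in time linear in the change (Corollary 2 and Theorem 2).
- We prove that the trade-off between probes and accuracy is optimal, and that neither arbitrarily small relative error nor arbitrary edge weights can be handled locally (Theorem 3).

**Related Work.** Later approximations of VNGE use other quadratics (Choi et al., 2020) or randomized trace estimation (Kontopoulou et al., 2020; Tsitsulin et al., 2020). They target the entropy itself, whereas the divergence caused by one edge is at most of order $1/m$ in a graph with $m$ edges.

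The closest work is that of Liu et al. (2021). They show that the degree entropy of an unweighted graph is within $\log_2e$ bits of its VNGE, and they maintain the resulting degree-based distance incrementally. That distance vanishes on every degree-preserving update. Minello et al. (2019) observe experimentally that entropy increments depend on structure beyond degrees. To our knowledge, no earlier method has a multiplicative guarantee for the JS distance in time proportional to the change.

Random-walk estimators for Laplacian systems appear in Andoni et al. (2019) and Peng et al. (2021). Our lower bounds use the 2-lifts of Bilu and Linial (2006) and the standard device of hiding edge swaps. Cai et al. (2023) prove related lower bounds for effective resistance.

## 2. LODGE: Theory and Algorithms

### 2.1 Background and Preliminaries

Let $G\ne G'$ be unweighted simple graphs on a common node set, with $m,m'\ge1$ edges. Nodes isolated in both are discarded. Their density matrices are the scaled Laplacians $\rho=L(G)/2m$ and $\rho'=L(G')/2m'$. With $H(\rho)=-\operatorname{tr}\rho\ln\rho$, the JS divergence is
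$$\mathsf{JS}=H\Big(\frac{\rho+\rho'}2\Big)-\frac{H(\rho)+H(\rho')}2\in[0,\ln2],$$
and the JS distance is $\sqrt{\mathsf{JS}}$. Chen et al. (2019) average the graphs before normalizing. Their convention agrees with this standard one when $m=m'$.

Let $\Delta E$ be the set of changed edges and $\Delta m=|\Delta E|$. Put $\delta_{uv}=1$ for an inserted edge, $-1$ for a deleted edge, and $0$ otherwise. With $e_u$ the standard basis vectors, define
$$x_v=\sum_u\delta_{uv},\qquad y_v=\sum_u\delta_{uv}e_u,\qquad k_v=\sum_u|\delta_{uv}|,\qquad \kappa=\max_vk_v .$$
For an edge $f=uv$, write $b_f=e_u-e_v$. Then
$$X:=L(G')-L(G)=\sum_f\delta_fb_fb_f^\top,\qquad Xe_v=x_ve_v-y_v .$$

The averaged graph of $G$ and $G'$ has weight matrix $W$ with entries $w_{uv}\in\{0,\frac12,1\}$. Its nodal strengths $s_v=\sum_uw_{uv}$ satisfy $k_v\le2s_v$. Set
$$D=\operatorname{diag}(s_v),\qquad L=D-W,\qquad S=\operatorname{tr}L=m+m',\qquad R_t=(L+tI)^{-1},$$
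and
$$\alpha=\frac{\operatorname{tr}X}{S}=\frac{2(m'-m)}{m+m'},\qquad \mathsf{JS}^+=\mathsf{JS}+\alpha^2 .$$

The symbols $\lesssim$ and $\asymp$ hide universal constants only. A *$\Gamma$-approximation* of $J$ is a number in $[J/\Gamma,J]$, so a factor $\Gamma$ for the divergence gives $\sqrt\Gamma$ for the distance.

An algorithm receives $m$ and the signed list of changes, and can read any degree in unit time. A *probe* returns the $i$-th neighbor of a node in $G$ or tests one adjacency. Real arithmetic has unit cost. All proofs are in the supplementary material.

### 2.2 Approximation of the Jensen–Shannon Divergence

The first step replaces the divergence by the Kubo–Mori quadratic form. Comparisons of this kind are standard; see, for example, Gao and Rouzé (2022).

**Lemma 1 (Quadratic approximation $K$).** Let $K=\int_0^\infty\operatorname{tr}(XR_tXR_t)\,dt$. Then
$$\frac K{32S}\le\mathsf{JS}^+\le\frac{2K}S .$$

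The form $K$ couples every pair of changed edges and involves arbitrarily small eigenvalues of $L$. Our main result removes both features. For $p,q>0$, put
$$\theta(p,q)=\frac{1+|\ln(q/p)|}{\max(p,q)} .$$
Define the *degree term* and the *community term* by
$$U=\sum_v\frac{x_v^2}{s_v}+\sum_{uv\in\Delta E}\theta(s_u,s_v),\qquad C=\sum_{v:\,k_v\ge1}\frac1{s_v}\int_1^{k_v}y_v^\top R_t\,y_v\,dt .$$

**Theorem 1 (Structure of the JS divergence).** For all unweighted graphs $G$ and $G'$,
$$\mathsf{JS}^+\asymp\frac{U+C}S .$$

The matrix $tR_t$ is the transition matrix of the continuous-time random walk stopped at rate $t$. Thus $C$ is large when a short walk from a gained neighbor of $v$ tends to end at a gained neighbor, and likewise for lost neighbors. Only $t\ge1$ occurs in $C$, so the behavior of the walk on longer time scales affects the divergence by at most a constant factor.

**Corollary 1 (Removing the normalization term).** Let $\gamma=\frac1S\sum_{v:\,\alpha x_v\le0}s_v$. If $\gamma>0$, then
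$$\mathsf{JS}\le\mathsf{JS}^+\le(1+64/\gamma)\,\mathsf{JS}.$$

We call a family of updates *localized* if $\gamma$ is bounded below. For such updates, every guarantee for $\mathsf{JS}^+$ is a purely multiplicative guarantee for $\mathsf{JS}$. The value of $\gamma$ can be computed in time $O(\Delta m)$. It equals $1$ when $m=m'$, and it is always at least the share of strength on untouched nodes. For instance, if $\Delta m\le\sqrt m/2$, then at least $m/2$ edges have an untouched endpoint, so $\gamma\ge1/5$.

### 2.3 LODGE-$U$: Approximate Divergence Using Degrees

The term $U$ can be computed deterministically in time $O(\Delta m)$, without probes.

**Corollary 2 ($O(1+\ln\kappa)$ approximation factor of $U$).**
$$\frac US\lesssim\mathsf{JS}^+\lesssim(1+\ln\kappa)\frac US .$$

Hence, if each node sees boundedly many changes, degrees determine $\mathsf{JS}^+$ up to a constant, however many edges change in total.

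### 2.4 LODGE-$C$: Approximate Divergence Using Short Random Walks

Algorithm 1 estimates the upper portion of each integral in $C$. It abandons any walk that reaches a node of large strength, so its cost does not depend on the degrees in $G$.

> **Algorithm 1: LODGE-$C$**
>
> **Input:** $G$, the changes, and an integer $\ell\ge2$.
>
> 1. Compute $U$, the set of ordered pairs $\mathcal P=\{(v,h):vh\in\Delta E,\ s_h<\ell k_v\}$, and $Z=\sum_{(v,h)\in\mathcal P}1/s_v$. Put $\ell_v=\min(\ell,k_v)$. If $\mathcal P$ is empty, return $U/S$.
> 2. Repeat $\ell^3$ times. Draw $(v,h)\in\mathcal P$ with probability $1/(Zs_v)$, and draw $t\in[k_v/\ell_v,k_v]$ with $\ln t$ uniform. Walk from $z=h$ as follows.
>    - If $s_z\ge\ell^2k_v$, abort and record $0$.
>    - Otherwise, with probability $t/(s_z+t)$, stop and record $Z\,\delta_{vh}\delta_{vz}\ln\ell_v$.
>    - Otherwise, move to $z'$ with probability $w_{zz'}/s_z$ and continue.
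> 3. Let $\widehat C$ be the mean of the records. Return $(U+\max(0,\widehat C))/S$.

**Theorem 2 (Incremental approximation).** Algorithm 1 can be run with $O(\ell^6)$ probes in expected time $O(\Delta m+\ell^6)$. With probability at least $0.9$, its output, multiplied by a universal constant, is an $O(1+\ln\kappa/\ln\ell)$-approximation of $\mathsf{JS}^+$. In particular, $\ell=1+\lceil\kappa^{1/6}\rceil$ gives a constant factor in expected time $O(\Delta m)$.

## 3. Lower Bounds

**Theorem 3 (Limits of incremental computation).** Suppose a randomized algorithm makes at most $T$ probes and returns a $\Gamma$-approximation of $\mathsf{JS}$ with probability at least $2/3$.

1. On updates with $m=m'$ and at most $\kappa$ changes per node, $\Gamma\gtrsim\ln\kappa/\ln(T+2)$.
2. If $\Gamma<1+2\ln2$ is fixed, then $T=\Omega_\Gamma(m)$, even for degree-preserving updates with $\Delta m=4$.
3. If arbitrary nonnegative weights are allowed, then $T=\Omega(m)$ for every finite $\Gamma$, even when four weights change and all strengths are preserved.
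4. If $T=0$ and all unweighted updates are allowed, then $\Gamma\gtrsim\kappa^{1/10}$ for infinitely many $\kappa$.

Part 1, Corollary 2 and Theorem 2 show that the optimal factor for localized updates is
$$\Theta\Big(1+\frac{\ln\kappa}{\ln(T+2)}\Big).$$
Part 4 shows that the term $\alpha^2$ cannot be removed from Corollary 2 by choosing a better degree formula.

## 4. Applications

**Insertion-only anomalies.** Suppose edges are only inserted, as in the denial-of-service pattern of Chen et al. (2019). Then $x_v=k_v$. Since $y_v^\top R_ty_v\le k_v/t$ and $\theta(p,q)\le1/\min(p,q)$, Theorem 1 gives
$$\mathsf{JS}^+\asymp\frac1S\sum_v\frac{x_v^2}{s_v}.$$
The proofs of Lemma 1 and Corollary 1 also apply to the diagonal parts of the Laplacians. So on localized insertion-only updates, $\mathsf{JS}$ is within a constant factor of the classical JS divergence of the normalized degree sequences. This gives the distance of Liu et al. (2021) a multiplicative guarantee in that setting.

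**Degree-preserving rewiring.** Let both graphs be $d$-regular on $n$ nodes. The degree-based distance is zero, and the incremental FINGER formula gives the divergence $\Delta m\ln(n/2)/(2S^2)$. Corollary 2 gives $\mathsf{JS}\gtrsim\Delta m/(dS)$, which is larger by a factor of order $n/\ln n$.

**Community switching.** Let a node move all $d$ of its edges from one half of a $(d-1)$-regular graph on $2d$ nodes to the other half. If each node of that graph has $j$ neighbors in the opposite half, then (Appendix F)
$$\mathsf{JS}\asymp\frac1S\Big(1+\ln\frac d{j+1}\Big).$$
The divergence therefore grows logarithmically with the separation of the two communities.

## 5. Conclusion

On localized updates of unweighted graphs, the JS distance is determined up to constants by degrees and by the movement of nodes between communities. It can be estimated to that accuracy in time proportional to the change, and the trade-off between probes and accuracy is tight. We have not optimized the constants or run experiments. When almost all degrees grow or shrink in the same proportion, our guarantee concerns $\mathsf{JS}+\alpha^2$. Whether $O(\Delta m)$ probes give a constant factor for $\mathsf{JS}$ itself in that case remains open.

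# Supplementary Material

## A. Proof of Lemma 1 and Corollary 1

For $A\succeq0$ and symmetric $Y$ whose range lies in that of $A$, let
$$\mathcal K_A(Y)=\int_0^\infty\operatorname{tr}\big[Y(A+tI)^{-1}Y(A+tI)^{-1}\big]\,dt .$$
This is the second derivative of $\operatorname{tr}A\ln A$ in the direction $Y$. It is decreasing in $A$ for the semidefinite order, and $\mathcal K_{cA}=\mathcal K_A/c$.

Put $\sigma=(\rho+\rho')/2$ and $Y=(\rho'-\rho)/2$. Taylor's formula gives
$$\mathsf{JS}=\frac12\int_{-1}^1(1-|z|)\,\mathcal K_{\sigma+zY}(Y)\,dz .$$
Since $(1-|z|)\sigma\preceq\sigma+zY\preceq2\sigma$, we have $\frac14\mathcal K_\sigma(Y)\le\mathsf{JS}\le\mathcal K_\sigma(Y)$.

The two Laplacians are $L\mp X/2$, with traces $S(1\mp\alpha/2)$. With $c=1/(S(1-\alpha^2/4))$, it follows that
$$Y=\tfrac c2(X-\alpha L),\qquad \sigma=c(L-\tfrac\alpha4X).$$
As $\pm X\preceq2L$ and $|\alpha|<2$, we have $c(1-|\alpha|/2)L\preceq\sigma\preceq2cL$. Moreover, $\int_0^\infty LR_t^2\,dt$ is the projection onto the range of $L$, so
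$$\mathcal K_L(X-\alpha L)=K-\alpha^2S\ge0 .$$

Hence $\mathsf{JS}\ge(K-\alpha^2S)/(32S)$, which gives the lower bound. If $|\alpha|\le1$, then $\mathsf{JS}\le\frac c2(K-\alpha^2S)\le K/S-\alpha^2$. If $|\alpha|>1$, then $\mathsf{JS}^+\le2\alpha^2\le2K/S$. This proves Lemma 1.

For Corollary 1, use $L\preceq2D$ and keep only the diagonal entries:
$$\mathsf{JS}\ge\frac{\mathcal K_D(X-\alpha L)}{64S}\ge\frac1{64S}\sum_v\frac{(x_v-\alpha s_v)^2}{s_v}\ge\frac{\gamma\alpha^2}{64}.\qquad\square$$

## B. A Bilinear Estimate for the Resolvent

Let $D_t=(D+tI)^{-1}$ and $N_t=R_t-D_t=D_tWR_t$. The matrix $tR_t$ is symmetric and stochastic, and all weights are at most $1$. Hence $N_t$ is symmetric and
$$0\le N_t(v,u)\le\frac1{t(s_v+t)},\qquad\sum_uN_t(v,u)\le\frac1t. \tag{S1}$$

The next lemma is the main technical step. It is in the spirit of bilinear embedding theorems (Dragičević and Volberg, 2011), and its proof uses the truncation method of Boccardo and Gallouët (1989).

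**Lemma 2.** Let $0<p\le q$, and let $F_q$ be the set of edges of the averaged graph that have an endpoint of strength at least $q$. If $s_i\ge p$ and $s_j\ge q$, then
$$\int_0^\infty\sum_{f\in F_q}|b_f^\top N_te_i|\,|b_f^\top N_te_j|\,dt\lesssim\theta(p,q).$$

*Proof.* For any node $i$, let $\pi^i_\tau=(e^{-\tau L}-e^{-\tau D})e_i$, so that $N_te_i=\int_0^\infty e^{-t\tau}\pi^i_\tau\,d\tau$. Duhamel's formula reads
$$e^{-\tau L}-e^{-\tau D}=\int_0^\tau e^{-(\tau-\xi)D}\,We^{-\xi L}\,d\xi .$$
The entries of $We^{-\xi L}$ lie in $[0,1]$, and the left side is symmetric. Therefore
$$0\le\pi^i_\tau(h)\le1/\max(s_i,s_h). \tag{S2}$$

We also have $\pi^i_0=0$ and $\partial_\tau\pi^i_\tau=-L\pi^i_\tau+e^{-\tau s_i}We_i$. For $c>0$, let $\varphi(z)=\int_0^z\min(\xi,c)\,d\xi$, and write $\wedge$ for the entrywise minimum. Then
$$\frac d{d\tau}\sum_h\varphi(\pi^i_\tau(h))\le-(\pi^i_\tau\wedge c)^\top L\pi^i_\tau+c\,s_ie^{-\tau s_i}.$$
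Integrate, using $\varphi\ge0$ and $w_f\ge\frac12$, to get
$$\int_0^\infty\sum_f(b_f^\top\pi^i_\tau)\;b_f^\top(\pi^i_\tau\wedge c)\,d\tau\le2c. \tag{S3}$$
Every summand here is nonnegative.

On $(0,\infty)\times F_q$, with Lebesgue measure times counting measure, define $A=|b_f^\top\pi^i_\tau|$ and $B=|b_f^\top\pi^j_\tau|$. By (S2), and by (S3) for the node $j$ with $c=1/q$,
$$A\le1/p,\qquad B\le1/q,\qquad\|B\|_2^2\le2/q .$$

By (S2), each $f\in F_q$ has an endpoint where $\pi^i_\tau\le1/q$. Hence $|b_f^\top(\pi^i_\tau\wedge\frac2q)|\ge\min(A,1/q)$, and (S3) gives $\|A\min(A,1/q)\|_1\le4/q$. Split $A=A_1+A_2$ with $A_1=A\,\mathbf 1[A\le1/q]$. Then
$$\|A_1\|_2^2\le4/q,\qquad\|A_2\|_1\le4 .$$

After integrating over $t$, the quantity in the lemma is at most
$$\sum_{f\in F_q}\iint\frac{A(\tau,f)B(\tau',f)}{\tau+\tau'}\,d\tau\,d\tau' .$$
The Hardy–Hilbert inequality (Hardy et al., 1952, Theorem 316) states that for nonnegative functions on $(0,\infty)$ and conjugate exponents $1<r,r'<\infty$,
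$$\iint\frac{g(\tau)h(\tau')}{\tau+\tau'}\,d\tau\,d\tau'\le\frac\pi{\sin(\pi/r)}\|g\|_{r'}\|h\|_r .$$
Apply it for each $f$, followed by Hölder's inequality over $f$.

For $A_1$, take $r=2$; the contribution is $O(1/q)$. For $A_2$, take $r=2+\ln(q/p)$. Then $\pi/\sin(\pi/r)\le\pi r/2$ and
$$\|A_2\|_{r'}\|B\|_r\le4^{1/r'}p^{-1/r}\cdot2^{1/r}q^{-1+1/r}\le4e/q .$$
The total is $O(r/q)=O(\theta(p,q))$. $\square$

## C. Proof of Theorem 1

Define
$$\Psi=\int_0^\infty\operatorname{tr}(XR_tXD_t)\,dt=\sum_v\int_0^\infty\frac{(Xe_v)^\top R_t(Xe_v)}{s_v+t}\,dt .$$
By Lemma 1, it suffices to prove $K\asymp\Psi\asymp U+C$. We use the elementary bounds
$$\tfrac12\theta(p,q)\le\int_0^\infty\frac{dt}{(p+t)(q+t)}\le\theta(p,q). \tag{S4}$$
Since $L\preceq2D$, we have $R_t\succeq D_t/2$. Together with (S4), this gives
$$K\ge\Psi/2\ge\mathcal K_D(X)/4\ge U/4. \tag{S5}$$

**Step 1: Decomposing the change.** Order the nodes by strength, breaking ties arbitrarily. Each edge then has a lower and an upper endpoint. Let $k_v^-$ count the changed edges with upper endpoint $v$.

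Among the changed edges with lower endpoint $u$, pair insertions with deletions for as long as possible. This produces two kinds of *pieces* based at $u$:

- a *wedge* $\{uh,uh'\}$, with level $q=\min(s_h,s_{h'})$;
- an unpaired *single* edge, with level $q=s_u$.

For a piece $\beta$ based at $u$, put $p_\beta=s_u\le q_\beta$ and $Y_\beta=\sum_{f\in\beta}\delta_fb_fb_f^\top$. The pieces partition $\Delta E$ and have three properties.

(a) Every edge of $\beta$ lies in $F_{q_\beta}$.

(b) $Y_\beta$ has at most six nonzero entries, all $\pm1$. Each has one index of strength at least $q_\beta$ and the other of strength at least $p_\beta$. For a wedge this holds because the $(u,u)$ entry cancels.

(c) $\sum_\beta\theta(p_\beta,q_\beta)\le2U$. Indeed, the term of a wedge equals the term of one of its edges in $U$. There are at most $|x_u|+k_u^-$ singles at $u$, each with term $1/s_u$. Since $x_u$ is an integer, $|x_u|\le x_u^2$, so the singles contribute at most $U$ in total.

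**Step 2: $K\lesssim\Psi$.** Expanding $R_t=D_t+N_t$ gives
$$K=2\Psi-\mathcal K_D(X)+\int_0^\infty\operatorname{tr}(XN_tXN_t)\,dt .$$
Order the pieces by nondecreasing level, and put $Z_\beta=Y_\beta+2\sum_{\beta'>\beta}Y_{\beta'}$. Then
$$\operatorname{tr}(XN_tXN_t)=\sum_\beta\operatorname{tr}(Y_\beta N_tZ_\beta N_t).$$
By (a), $Z_\beta=\sum_{f\in F_{q_\beta}}\epsilon_fb_fb_f^\top$ with $|\epsilon_f|\le2$. Hence
$$|\operatorname{tr}(Y_\beta N_tZ_\beta N_t)|\le2\sum_{i,j}|Y_\beta(i,j)|\sum_{f\in F_{q_\beta}}|b_f^\top N_te_i|\,|b_f^\top N_te_j| .$$
By (b) and Lemma 2, the integral of the right side is $O(\theta(p_\beta,q_\beta))$. By (c), $K\le2\Psi+O(U)$. With (S5), this gives $K\asymp\Psi$.

**Step 3: The range $t\le1$ contributes $O(U)$ to $\Psi$.** Suppose $g$ is a signed sum of $b_f$ over $a$ distinct edges. By Cauchy–Schwarz, $(g^\top z)^2\le2a\,z^\top Lz$ for all $z$. Taking $z=R_tg$ gives
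$$g^\top R_tg\le2a. \tag{S6}$$

Fix $t\le1$, and split $Xe_v=\sum_h\delta_{vh}(e_v-e_h)$ as $g_1+g_2$. Here $g_2$ collects the pieces based at $v$ with $tq_\beta>s_v$, and $g_1$ collects all other changed edges at $v$. We bound $g_1$ by (S6).

The pieces in $g_2$ are wedges, and there are at most $k_v/2\le s_v$ of them. Each contributes $\pm(e_h-e_{h'})$, and (S1) gives
$$(e_h-e_{h'})^\top R_t(e_h-e_{h'})\le R_t(h,h)+R_t(h',h')\le\frac4{tq_\beta}.$$
By Cauchy–Schwarz, $g_2^\top R_tg_2\le\sum4s_v/(tq_\beta)$, summed over these wedges. Altogether,
$$(Xe_v)^\top R_t(Xe_v)\lesssim k_v^-+\sum_{\beta\text{ based at }v}\min\Big(1,\frac{s_v}{tq_\beta}\Big).$$
Now $\sum_vk_v^-/s_v\le U$, and
$$\frac1{s_v}\int_0^1\min\Big(1,\frac{s_v}{tq_\beta}\Big)dt=\theta(p_\beta,q_\beta).$$
The claim follows from (c).

**Step 4: The range $t\ge1$.** Here (S1) gives $R_t(v,v)\le2/(s_v+t)$, so
$$\sum_v\int_1^\infty\frac{x_v^2R_t(v,v)}{s_v+t}\,dt\le2U .$$
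Apply the triangle inequality to $Xe_v=x_ve_v-y_v$ in both directions. With Step 3 and (S5), this yields
$$\Psi\asymp U+\sum_v\int_1^\infty\frac{y_v^\top R_ty_v}{s_v+t}\,dt. \tag{S7}$$

By (S1), $|(N_ty_v)_h|\le\frac1t\min(1,\frac{k_v}{s_h+t})$. The quantity $\frac1{s_v+t}\min(1,\frac{k_v}{s_h+t})$ is at most each of $1/s_v$, $2/s_h$ and $k_v/(t\max(s_v,s_h))$. Hence
$$\frac{y_v^\top R_ty_v}{s_v+t}\le\sum_{h:\,vh\in\Delta E}\left[\frac1{(s_v+t)(s_h+t)}+\frac{2\min(1,k_v/t)}{t\max(s_v,s_h)}\right]. \tag{S8}$$
By (S4) and (S8), the range $t\ge k_v$ contributes at most $6U$ to the sum in (S7). On $1\le t\le k_v$ we have $s_v\le s_v+t\le3s_v$, so this range contributes between $C/3$ and $C$. Thus $\Psi\asymp U+C$. $\square$

## D. Proof of Corollary 2

Integrating (S8) over $[1,k_v]$ gives at most $(1+2\ln k_v)\theta(s_v,s_h)$ for each ordered pair $(v,h)$. Hence $0\le C\le6(1+2\ln\kappa)U$, and Theorem 1 applies. $\square$

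## E. Proof of Theorem 2

**Truncation.** Let $C_\ell$ be $C$ with each integral restricted to $[k_v/\ell_v,k_v]$. The function $t\,y_v^\top R_ty_v$ is nonnegative and nondecreasing in $t$. Integrating it against $dt/t$ therefore gives
$$C_\ell\le C\le\max\Big(1,\frac{\ln\kappa}{\ln\ell}\Big)C_\ell. \tag{S9}$$
We can write
$$C_\ell=\sum_{(v,h):\,vh\in\Delta E}\frac{\delta_{vh}}{s_v}\int_{k_v/\ell_v}^{k_v}(tR_ty_v)_h\,\frac{dt}t .$$
For $t\le k_v$ and every node $z$, (S1) gives
$$|(tR_ty_v)_z|\le\frac{t+k_v}{s_z+t}\le\frac{2k_v}{s_z}. \tag{S10}$$

**Omitted pairs.** A pair outside $\mathcal P$ has $\ell\le s_h/k_v$. By (S10), its term has absolute value at most
$$\frac{2k_v}{s_vs_h}\ln\frac{s_h}{k_v}.$$
If $s_h\le s_v$, this is at most $2/s_v$. Otherwise, split the logarithm as $\ln(s_h/s_v)+\ln(s_v/k_v)$ and use $k_v\le2s_v$, which gives the bound $4\theta(s_v,s_h)$. The omitted pairs therefore total at most $8U$.

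**Bias and variance.** Since $R_t=\sum_{j\ge0}(D_tW)^jD_t$, a walk that is never aborted stops at $z$ with probability $tR_t(h,z)$. Without aborts, each record is thus an unbiased estimate of the sum over $\mathcal P$. By the strong Markov property and (S10), aborting changes its mean by at most $2Z\ln\ell/\ell^2$.

Pairs in $\mathcal P$ satisfy $s_h<2\ell s_v$, so $Z\le4\ell U$. The bias is therefore $O(U)$. The standard deviation of $\widehat C$ is at most $Z\ln\ell/\ell^{3/2}=O(U)$.

By Chebyshev's inequality, $|\widehat C-C_\ell|\le c_0U$ with probability at least $0.95$, for a universal $c_0$. In that event, $U+\max(0,\widehat C)$ is within a factor $1+c_0$ of $U+C_\ell$. The accuracy claim follows from (S9) and Theorem 1.

**Cost.** A hash table of the changes and an alias table for $\mathcal P$ take expected time $O(\Delta m)$ to build. To make a step from $z$, choose uniformly among its edges in $G$ and its inserted edges. Reject a changed edge with probability $\frac12$, and repeat until an edge is accepted. This costs $O(1)$ in expectation.

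At each node the walk ends with probability at least $1/(\ell^3+1)$. All walks together therefore use $O(\ell^6)$ probes in expectation. Stopping at 20 times this bound adds at most $0.05$ to the failure probability. $\square$

## F. Proof of Theorem 3

For a graph $F$ on $\{1,\dots,d\}$, define $H_F$ on $\{1,\dots,d\}\times\{+,-\}$ as follows. For $a\ne b$, join $(a,\pm)$ to $(b,\mp)$ if $ab\in F$, and to $(b,\pm)$ otherwise. The graph $H_F$ is $(d-1)$-regular.

List neighbors in order of their first coordinate. Each probe then depends on the membership in $F$ of at most one pair. Suppose $F$ is random and contains each pair with probability at most $\eta$. With the same random choices, the runs on $H_\emptyset$ and $H_F$ agree with probability at least $1-T\eta$. So if $T\eta\le1/4$, the two intervals of correct answers must intersect, and $\Gamma$ is at least the ratio of the two divergences.

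We also use the function $\phi_b(\lambda)=\lambda\ln(\lambda/b)-\lambda+b$. It differs from $\lambda\ln\lambda$ by an affine function, so it may replace $\lambda\ln\lambda$ in the second difference defining $\mathsf{JS}$.

**Part 1.** We may assume $\kappa\ge8$ and $T\ge1$. Let $d$ be the largest even integer with $2d\le\kappa$, and let $F$ be $j$-regular. Add to $H_F$ a node $v$, joined to all $+$ nodes in $G$ and to all $-$ nodes in $G'$.

Then $m=m'$, $s_v=d$, $k_v=2d$ and $U\asymp1$. Every other node sees one change, and $Ly_v=(2j+\frac12)y_v$. By Theorem 1,
$$S\cdot\mathsf{JS}\asymp1+\ln\frac{2d+2j+1/2}{2j+3/2}\asymp1+\ln\frac d{j+1}.$$
Compare $F=\emptyset$ with a uniformly relabeled $j$-regular graph, where $j=\lfloor(d-1)/(4T)\rfloor$. Here $\eta=j/(d-1)$, so $T\eta\le1/4$, and $d/(j+1)\le8T$. Hence $\Gamma\gtrsim\ln d/\ln(T+2)$.

**Part 2.** Fix $j$, and let $F$ be a uniformly random matching of $j$ pairs in $\{3,\dots,d\}$. Take $G=H_F$ and $G'=H_{F\cup\{12\}}$. Then $m=d(d-1)$ and $\eta=O(j/m)$.

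The Laplacians of $G$, the averaged graph and $G'$ coincide on vectors that are even under the sign flip. On odd vectors they act as $M(0)$, $M(1)$ and $M(2)$, where
$$M(z)=dI-\mathbf 1\mathbf 1^\top+P(z),\qquad P(z)=2A_F+z(e_1e_2^\top+e_2e_1^\top),$$
and $A_F$ is the adjacency matrix of $F$. Thus
$$2m\,\mathsf{JS}=\tfrac12\operatorname{tr}\phi_d(M(0))+\tfrac12\operatorname{tr}\phi_d(M(2))-\operatorname{tr}\phi_d(M(1)).$$

Let $d\to\infty$ with $j$ fixed. As $\|P\|\le2$, all eigenvalues of $M(z)$ except the smallest, $\lambda$, lie within $2$ of $d$. The unit vector $u=\mathbf 1/\sqrt d$ satisfies $\|Pu\|^2=O(1/d)$. Taking the Schur complement onto $u$ gives
$$\lambda=(4j+2z)/d+O(d^{-2}).$$
The other eigenvalues therefore satisfy
$$\sum_i(\lambda_i-d)^2=\operatorname{tr}(M-dI)^2-(\lambda-d)^2=8j+2z^2+O(1/d).$$
They contribute $(4j+z^2+o(1))/d$ to $\operatorname{tr}\phi_d(M(z))$.

Put $g(x)=x\ln x$. The value $\phi_d(\lambda)=d-\lambda(1+2\ln d)+g(d\lambda)/d$ equals an affine function of $z$ plus $(g(4j+2z)+o(1))/d$. Consequently,
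$$2md\cdot\mathsf{JS}\longrightarrow1+\tfrac12g(4j)+\tfrac12g(4j+4)-g(4j+2).$$
The limit equals $1+2\ln2$ for $j=0$ and tends to $1$ as $j\to\infty$. Given $\Gamma<1+2\ln2$, choose $j$ so that the ratio of the limits exceeds $\Gamma$. For large $d$ we must then have $T>1/(4\eta)=\Omega(m/j)$.

**Part 3.** Use the same graphs $G$, with $j=0$ and $j=1$. The update now moves only weight $\varepsilon$ from each parallel edge over the pair $12$ to a crossing edge. The three matrices become $M(0)$, $M(\varepsilon)$ and $M(2\varepsilon)$.

Fix $d$ and let $\varepsilon\to0$. For $j=0$, the smallest eigenvalue is simple and equals $2z/d+O(z^2)$, so $2m\,\mathsf{JS}\sim2\varepsilon\ln2/d$. For $j=1$, the graph is connected, so $M(0)\succ0$ and $\mathsf{JS}=O(\varepsilon^2)$. The ratio is unbounded, and hence $T=\Omega(m)$.

**Part 4.** Let $a$ be a large odd integer, and put $d=5(a-1)$, $\nu=a^5$ and $b=(d+1)\nu^2$. Consider two $d$-regular graphs $H$ on $\nu$ nodes:

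- the Cartesian product of five copies of the complete graph on $a$ nodes, whose nonzero Laplacian eigenvalues are at least $a\ge d/5$;
- a graph with $\lfloor\nu/(d+1)\rfloor$ components, which exists because $d$ is even.

Form $G$ from $H$ by adding hubs $h_0,\dots,h_d$ and sets $B_0,\dots,B_d$ of $\nu^2$ nodes each, with $B_i$ joined to every hub except $h_i$. Form $G'$ by also joining each $B_i$ to $h_i$, and all of $H$ to $h_0$.

The degrees and the changes do not depend on the choice of $H$, and $\kappa=\nu^2+\nu\asymp d^{10}$. Counting edges gives
$$\mu:=\frac{m'}m=1+\frac1d+\varepsilon,\qquad\varepsilon=\frac\nu{2m}\le\frac1{\nu d^2}.$$

The quantity $2m'\,\mathsf{JS}$ is the second difference of $\operatorname{tr}A\ln A$ at $\mu L(G)$, $L(G')$ and their mean. It splits over three common invariant subspaces. A common eigenvector with eigenvalues $\lambda,\lambda'$ contributes $\asymp(\lambda-\lambda')^2/(\lambda+\lambda')$.

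*Vectors supported on the sets $B_i$, with sum zero on each.* The eigenvalues are $d+1+d\varepsilon$ and $d+1$. The contribution is $O(bd\varepsilon^2)=O(1)$.

*Vectors constant on each $B_i$ and on $H$.* Use the orthonormal basis of normalized indicators. In all three matrices, the hub block is diagonal with entries $b+O(\nu)$. The other diagonal block has norm $O(d)$, and the off-diagonal block has norm $O(d\nu)$. By Weyl's inequality and interlacing, $d+1$ eigenvalues equal $b+O(d\nu)$ and the other $d+2$ lie in $[0,O(d)]$. Each trace of $\phi_b$ is therefore $(d+2)b+O(d^2\ln d)$, and the contribution is $O(d^2\ln d)$.

*Vectors supported on $H$ with sum zero.* Let $0=\lambda_1\le\dots\le\lambda_\nu$ be the Laplacian eigenvalues of $H$. The contribution is
$$\asymp\sum_{i\ge2}\frac{(\lambda_i/d-1+\varepsilon\lambda_i)^2}{\lambda_i+1}.$$
For the product graph this is $O(\nu/d^2)=O(d^3)$, because $\sum_i(\lambda_i/d-1)^2=\nu/d$. For the other graph, the zero eigenvalues alone give $\Omega(\nu/d)=\Omega(d^4)$.

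The two divergences differ by a factor $\Omega(d)=\Omega(\kappa^{1/10})$, and an algorithm without probes cannot distinguish the two instances. $\square$
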